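\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\textbf{Consistency of Unsupervised Binary Trees\\[4pt]
using Monotonicity and Compactness}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the strong consistency of CUBT, the clustering tree of
Fraiman, Ghattas and Svarc. It has two steps. First, the deviance of a node
increases with the node, so the ordinary law of large numbers controls it even
when the node depends on the data. Second, the trees have bounded size, and the
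inequalities that define them survive a passage to the limit. The original
statement is false when the population tree has ties, as we show by example. In
the absence of ties we obtain all of its conclusions, with no density assumption.
In general we show that every limit of the empirical trees is a population tree
for some resolution of the ties. The same method covers pruning and joining.
\end{abstract}

\noindent{\em Running Title:} A short proof for CUBT.

\section{Introduction}

A clustering algorithm divides a sample into groups without the help of labels.
To say what these groups estimate, one applies the same algorithm to the
distribution that generated the data, and asks whether the empirical groups
approach the population ones. The classical result of this kind is Pollard's
theorem for $k$-means \cite{Pollard}.

Fraiman et al.\ \cite{FGS} raised this question for their method CUBT. Like CART
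\cite{CART}, it cuts the space recursively along the coordinates, and it then
merges some of the leaves. Their main result, Theorem 3.1, states that the tree
grown from the sample ultimately has as many leaves as the population tree, and
that its splits and its leaves converge almost surely. Their Theorem 3.2 carries
this over to the final clusters. The difficulty is that, below the root, each
split is optimised over a cell that is itself random. The argument in \cite{FGS}
rewrites the criterion through a between-groups identity, obtains three uniform
laws of large numbers from Vapnik--Chervonenkis theory, and deduces that the best
split converges. It then moves down the tree with the aid of three more limits,
for which it assumes a density $f$ with $\|x\|^2f(x)$ bounded.

Several authors have studied related questions. Scornet et al.\
\cite[Lemmas 2 and 3]{SBV} use stochastic equicontinuity to show that a fixed
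number of consecutive CART cuts approach, in probability, the set of optimal
population cuts, in an additive regression model with uniform design. Radchenko
and Mukherjee \cite{RM} prove strong consistency for the univariate tree produced
by convex clustering when its splits are unique, and note that with finitely many
population trees the convergence is to the set of these trees. The split at a
single node is treated by El Filali Ech-Chafiq et al.\ \cite[Lemma 4.7]{EHL} and,
for a modified criterion, by Zhang and Ma \cite{ZM}. For $k$-means, Jaffe
\cite{Jaffe} derives consistency from a continuity property of the set of
solutions.

Our purpose is to give an elementary proof for CUBT. One point must be made at
the outset: \emph{Theorem 3.1 of \cite{FGS} is false as printed}. It allows ties
between splits, and its proof infers the convergence of the smallest maximiser
from the uniform convergence of the criterion. That inference needs a unique
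maximiser. Equalities in the stopping rules cause a similar problem. We therefore
prove the theorem with the missing hypothesis supplied, deducing it from a
statement that needs no such hypothesis. The approach has the following features.
\begin{itemize}
\item[a)] \textbf{Elementary tools.} \emph{The main proof uses the strong law of
large numbers, dominated convergence and the Bolzano--Weierstrass theorem.} It
needs no Vapnik--Chervonenkis theory, equicontinuity estimate or between-groups
identity.
\item[b)] \textbf{One passage to the limit.} \emph{All the nodes are handled at
once.} There is no argmax theorem, and no error to carry from a node to its
children.
\item[c)] \textbf{No density.} \emph{A second moment and continuous marginal
distributions suffice.}
\item[d)] \textbf{Ties.} \emph{The possible limits are described whether or not
there are ties.}
\end{itemize}
The ingredients are classical. Squeezing monotone functions between their values
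at rational points is the device behind P\'olya's theorem \cite{Polya} and the
Glivenko--Cantelli theorem. Taking limits in optimality inequalities is the
argument of Berge's maximum theorem \cite{Berge}. The use of a set of population
trees as the target appears in \cite{SBV,RM}. Our contribution is to apply the
first device directly to the deviance, and the second to the whole tree together
with its stopping rules.

Section 2 recalls the algorithm and Section 3 states the results. Section 4
contains the counterexamples and Section 5 some closing comments. The results of
Section 3 are proved in the Appendix, where Sections \ref{plem} and \ref{pmain}
make up the whole proof of the main theorem.

\section{Clustering with CUBT}

Let $\X\in\R^p$ have distribution $P$. Throughout the paper we assume that
\begin{equation}\label{ass}
\mathbb{E}\|\X\|^2<\infty,\qquad P\{x:x(j)=a\}=0\quad\text{for all $j$ and $a$}.
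\end{equation}
The first condition is a standing assumption of \cite{FGS}, and the second holds
whenever there is a density. Let $\X_1,\X_2,\dots$ be independent copies of $\X$,
and $P_n$ the empirical distribution of $\Xi_n=\{\X_1,\dots,\X_n\}$, $n\ge2$.

A \emph{box} is a set $t=\{x\in\R^p:u_j<x(j)\le v_j,\ j=1,\dots,p\}$, specified by
its endpoints $u_j,v_j\in[-\infty,\infty]$. It may be empty. We write $t_n\to t$
when the endpoints converge. The \emph{split} $(j,a)$ divides $t$ into
$t_l=t\cap\{x(j)\le a\}$ and $t_r=t\cap\{x(j)>a\}$. These boxes are obtained by
replacing $v_j$ with $\min(v_j,a)$ and $u_j$ with $\max(u_j,a)$ respectively, so
they depend continuously on $t$ and on $a\in[-\infty,\infty]$.

\subsection{Forward step: growing the tree}

The \emph{deviance} of a box and the \emph{gain} of a split are
\begin{equation}\label{dev}
R(t)=\min_{c\in\R^p}\int_t\|x-c\|^2\,dP(x),\qquad
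\Delta(t,j,a)=R(t)-R(t_l)-R(t_r).
\end{equation}
When $P(t)>0$ the minimum is attained at the mean of $\X$ on $t$, so that
$R(t)=P(t)\,\mathrm{trace}\,\mathrm{Cov}(\X\mid\X\in t)$, which is the definition
in \cite{FGS}.

Let $\tau,\lambda\in(0,1)$, where $\lambda$ is the parameter called
\emph{mindev} in \cite{FGS}. The root is $\R^p$. A node $t$ is a leaf if
$P(t)<\tau$ or if its largest gain is less than $\lambda R(\R^p)$. Otherwise it
is divided by a split of largest gain, ties going to the smallest $j$ and then to
the smallest $a$. Such a split exists, since the gain is continuous in $a$ by
Lemma \ref{lem}(a) below and vanishes at $a=\pm\infty$. At any stage, the gains
of the splits made so far add up to $R(\R^p)$ minus the total deviance of the
current leaves. As $R(\R^p)>0$,
\begin{equation}\label{size}
\text{the tree has at most $1/\lambda$ splits.}
\end{equation}
We call the result $T$, and its leaves $t_1,\dots,t_m$.

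Putting $P_n$ in place of $P$ gives $R_n$, $\Delta_n$ and the empirical tree
$T_n$, with leaves $t_{1n},\dots,t_{m_nn}$. Here $\tau$ may be replaced by any
$\tau_n\to\tau$, such as $[\tau n]/n$, and ties between splits may be broken in
any way. Almost surely $\X_1\ne\X_2$, so $R_n(\R^p)>0$ and \eqref{size} also holds
for $T_n$.

A sequence of trees \emph{converges} to a tree if ultimately they have its shape
and its splitting variables, and each threshold converges to the corresponding
one. Corresponding nodes then converge as boxes.

\subsection{Backward step: merging the leaves}

For a union of leaves $A$, let $K_A=\supp(P|_A)$ be the support of $P$ restricted
to $A$. Fix $\delta\in(0,1)$. The dissimilarity between two disjoint unions of
leaves is
\begin{equation}\label{dis}
d(A,B)=\max\{L(A,B),L(B,A)\},\qquad L(A,B)=\frac1\delta\int_0^\delta q_\nu\,d\nu,
\end{equation}
where $q_\nu$ is the $\nu$-quantile of $\dist(\X,K_B)$ given $\X\in A$. The
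empirical version $d_n$ uses $P_n$, so that $K_B$ becomes $B\cap\Xi_n$, and it
averages the $\lceil\delta nP_n(A)\rceil$ smallest distances. (In \cite{FGS} the
factor $1/\delta$ appears only in the empirical formula. We put the two on the
same scale.)

\emph{Pruning} repeatedly merges two sibling leaves whose dissimilarity is below
$\epsilon$, until no such pair remains. \emph{Joining} then repeatedly merges the
least dissimilar pair of groups. If the number of clusters is prescribed, it
stops as soon as no more than that number remain. Otherwise it stops when no
dissimilarity is below $\eta$. We denote the final population and empirical
partitions by $\{t^*_1,\dots,t^*_k\}$ and $\{t^*_{1n},\dots,t^*_{k_nn}\}$.

\subsection{CUBT and ties}

We call a finite tree \emph{greedy} if every internal node $t$, with split
$(j,a)$, satisfies
\begin{equation}\label{G1}
P(t)\ge\tau,\qquad \Delta(t,j,a)\ge\lambda R(\R^p),\qquad
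\Delta(t,j,a)\ge\Delta(t,i,b)\quad\text{for all }(i,b),
\end{equation}
and every leaf $t$ satisfies
\begin{equation}\label{G2}
\min\{P(t)-\tau,\ \Delta(t,i,b)-\lambda R(\R^p)\}\le0\quad\text{for all }(i,b).
\end{equation}
These are the trees that the population algorithm can produce if each tie, between
splits or in a stopping rule, may be resolved at will. In particular $T$ is
greedy. A split with a child of probability zero has no gain, so a greedy tree has
finite thresholds and leaves of positive probability.

For the backward step we need one more freedom, because a leaf may touch mass
that belongs to its neighbours. Take a greedy tree, and for each leaf $t$ a closed
set $K_t$ with
\begin{equation}\label{K}
\supp(P|_t)\subset K_t\subset\overline{t}\cap\supp P .
\end{equation}
Prune and join using $K_A=\bigcup_{t\subset A}K_t$ in \eqref{dis}, resolving at
will any equality with $\epsilon$, with $\eta$, or between two dissimilarities. We
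call any resulting partition a \emph{population outcome}. One of them is
$\{t^*_1,\dots,t^*_k\}$.

\section{Consistency of CUBT}

All the probability needed for the forward step is contained in one lemma.

\begin{lem}\label{lem}
Assume \eqref{ass}.
\begin{itemize}
\item[(a)] If $t_n\to t$, then $P(t_n\sd t)\to0$ and $R(t_n)\to R(t)$, where $\sd$
denotes the symmetric difference.
\item[(b)] With probability one, $P_n(t_n)\to P(t)$ and $R_n(t_n)\to R(t)$
simultaneously for all convergent sequences of boxes $t_n\to t$. The same holds
along subsequences.
\end{itemize}
\end{lem}

See Section \ref{plem} for the proof. We can now state the main result.

\begin{theo}\label{main}
Assume \eqref{ass}. With probability one the following hold.
\begin{itemize}
\item[(i)] Every subsequence of $(T_n)$ has a further subsequence that converges
to a greedy tree.
\item[(ii)] If $T$ is the only greedy tree, then $T_n\to T$. Thus ultimately
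$m_n=m$, each empirical pair (variable, threshold) converges to its population
counterpart, and
\begin{equation}\label{conv}
\lim_{n\to\infty}\sum_{i=1}^mP(t_{in}\sd t_i)=0 .
\end{equation}
\item[(iii)] If all greedy trees have the same leaves up to $P$-null sets, then
ultimately $m_n=m$, and \eqref{conv} holds for a suitable numbering of the leaves.
\end{itemize}
\end{theo}

See Section \ref{pmain} for the proof. The conclusion of (ii) is the entire
conclusion of \cite[Theorem 3.1]{FGS}.

\begin{remark}\textbf{(Absence of ties)}
The hypothesis of (ii) holds if, at each internal node of $T$, the best split is
unique and the first two inequalities in \eqref{G1} are strict. Indeed, the leaves
of $T$ then violate \eqref{G1} and its internal nodes violate \eqref{G2}, so a
greedy tree has to copy $T$ from the root down. For the same reason, the
hypothesis of (iii) holds if those inequalities are strict and the best splits of
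each internal node agree up to null sets. This is the situation for separated
groups, where a threshold can slide across an empty gap.
\end{remark}

The corresponding result for the final clusters, proved in Section \ref{pback}, is
as follows.

\begin{theo}\label{back}
Assume \eqref{ass}. With probability one, every subsequence has a further
subsequence along which, for some population outcome $\{A_1,\dots,A_r\}$ and a
suitable numbering, $k_n=r$ and $\sum_iP(t^*_{in}\sd A_i)\to0$. Hence, if all
population outcomes agree up to $P$-null sets, then almost surely $k_n=k$
ultimately and, for a suitable numbering,
$\lim_{n\to\infty}\sum_{i=1}^kP(t^*_{in}\sd t^*_i)=0$.
\end{theo}

\begin{remark}\textbf{(Positive densities)}
If $P$ has a positive density, \eqref{K} forces $K_t=\overline t$. There is then
just one population outcome, provided that the population algorithm meets no tie
in any of its stages.
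\end{remark}

\section{Some counterexamples}

Both distributions below have a bounded density with compact support, so they
satisfy all the assumptions of \cite{FGS}. We break empirical ties by the rule of
that paper, and take $\tau_n$ to be either $\tau$ or $[\tau n]/n$.

Two facts will be useful. First, if a mass $w$ is spread uniformly over a box, a
side of length $\ell$ contributes $w\ell^2/12$ to the deviance. A cut at the
fraction $s$ of that side therefore gains $w\ell^2s(1-s)/4$. Second, suppose that
an event $E_n$ depends symmetrically on $\X_1,\dots,\X_n$ and that
$\mathbb{P}(E_n)\to1/2$. Then almost surely $E_n$ occurs infinitely often. Indeed,
the event ``$E_n$ infinitely often'' has probability at least $1/2$ and is
invariant under finite permutations of the observations, and by the Hewitt--Savage
law \cite{HS} any such invariant event has probability $0$ or $1$.

\subsection{A tie between two variables}

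Let $P$ be uniform on $[0,1]^2$ and $\tau=\lambda=1/4$, so that
$\lambda R(\R^2)=1/24$. The best gain is $1/16$ at the root and $1/32$ in each
half. There are exactly two greedy trees, with the single splits $(1,1/2)$ and
$(2,1/2)$, and $T$ is the first.

Let $G_{jn}$ be the best empirical gain at the root along variable $j$. The gain
from dividing the indices $\{1,\dots,n\}$ into two nonempty parts is
$n^{-1}\|\sum_ie_i\X_i\|^2$, where $e$ is a unit vector proportional to the centred
indicator of one part. Different divisions give different polynomials in the data,
and so almost surely different gains. By Theorem \ref{main}(i) the root threshold
tends to $1/2$. Since ultimately there are observations near all four corners, the
division that this split induces cannot be obtained with the other variable. Thus
$G_{1n}\ne G_{2n}$ ultimately, and by symmetry $\mathbb{P}(G_{2n}>G_{1n})\to1/2$.

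Almost surely, then, $T_n$ uses the second variable infinitely often, and along
these $n$ the sum in \eqref{conv} tends to $1$ under either numbering. Such ties
are not exotic: all four simulation models in \cite{FGS} are invariant under
permutations of the coordinates.

\subsection{Two separated groups}

Let $p=1$, and let $P$ be the equal mixture of the uniform distributions on
$I_1=[-3/2,-1/2]$ and $I_2=[0,2]$. Its mean is $0$ and $R(\R)=29/24$, while the two
groups have deviances $1/24$ and $1/6$. The gain at the root is
$(\int_{t_l}x\,dP)^2/(P(t_l)P(t_r))$, that is,
\[
\Delta(\R,1,a)=
\begin{cases}
\dfrac{s(3-s)^2}{4(2-s)}, & a=s-3/2\in I_1,\\[6pt]
1, & -1/2\le a\le0,\\[2pt]
1-a^2/4, & a\in I_2 .
\end{cases}
\]
The first expression increases strictly on $0\le s\le1$. The maximisers therefore
fill the gap $[-1/2,0]$, and $T$ uses the threshold $-1/2$.

For the parameters used below, Theorem \ref{main}(i) shows that the empirical root
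threshold $a_n$ approaches the gap. The sample means of the two children thus tend
to $-1$ and $1$, and their midpoint $c_n$ tends to $0$. No observation is strictly
nearer to the mean of the other child, since otherwise a cut at $c_n$ would have a
smaller sum of squares. Hence ultimately all the observations in $I_1$ go to the
left.

Let $M_n$ be the midpoint of the sample means in $I_1$ and $I_2$, and let $Z_n$ be
the smallest observation in $I_2$. By the central limit theorem $\sqrt n\,M_n$ has
a centred nondegenerate normal limit, whereas $\sqrt n\,Z_n\to0$ in probability.
The event $E_n=\{Z_n<M_n\}$ therefore has probability tending to $1/2$. On $E_n$
the division into $I_1$ and $I_2$ violates the nearest-mean property, so for large
$n$ the point $Z_n$ also goes to the left. This has three consequences.
\begin{itemize}
\item[a)] \textbf{Thresholds.} Take $\tau=1/4$ and $\lambda=1/2$. Each greedy tree
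has a single split, in the gap, and Theorem \ref{main}(iii) gives \eqref{conv}. Yet
almost surely $a_n\ge0$ infinitely often, so $a_n\not\to-1/2$. Convergence of the
thresholds cannot be added to (iii).
\item[b)] \textbf{Number of leaves.} Take $\tau=1/2$ and $\lambda=1/20$, so that
$1/24<\lambda R(\R)<1/8$. In $T$ the left child is a leaf, while the right child,
of mass exactly $\tau$, is halved with gain $1/8$. Thus $m=3$. In $T_n$ the left
child is ultimately a leaf, and so is the right child whenever $I_2$ holds fewer
than $[n/2]$ observations. The probability of this tends to $1/2$, so almost surely
$m_n=2$ infinitely often.
\item[c)] \textbf{Final clusters.} Take $\tau$ and $\lambda$ as in a), $\delta=1/2$
and $\epsilon=\eta=7/8$, with the number of clusters unknown. The two leaves of $T$
have $d=\max\{3/4,1\}=1$, so $k=2$. Along the $n$ for which $E_n$ occurs, the
observations in the two leaves accumulate on $I_1\cup\{0\}$ and on $I_2$, and the
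argument of Section \ref{pback} gives $d_n\to\max\{3/4,1/2\}=3/4$. Almost surely,
then, $k_n=1$ infinitely often, so Theorem 3.2 of \cite{FGS} also needs an extra
hypothesis. If instead $\epsilon,\eta<3/4$, all population outcomes agree up to
null sets, and Theorem \ref{back} gives consistency.
\end{itemize}

\section{Concluding Remarks}

The consistency of the forward step comes down to three properties: the deviance
is monotone in the node, the number of splits is bounded, and the tree satisfies a
system of weak inequalities. Uniqueness enters only at the end, to identify the
limit.

The examples show that each conclusion of the original theorem, on the number of
leaves, the variables, the thresholds and the partition, can fail in the presence
of ties. We do not claim that every tie causes such a failure. Where there are
ties, Theorem \ref{main}(i) still confines the limits to the trees that the
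population algorithm could itself have chosen.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}\label{plem}

By \eqref{dev} we always have $0\le R(t)\le\int_t\|x\|^2dP$, and
\[
R(t)=\int_t\|x\|^2\,dP-\frac1{P(t)}\Big\|\int_tx\,dP\Big\|^2\qquad\text{if }P(t)>0.
\]
The same is true of $R_n$ and $P_n$. A sequence of deviances therefore tends to
$R(t)$ whenever the corresponding integrals of $1$, $x$ and $\|x\|^2$ tend to their
$P$-integrals over $t$: use the formula if $P(t)>0$, and the bound if $P(t)=0$.

(a) If $t_n\to t$, the indicators converge outside the hyperplanes $x(j)=u_j$ and
$x(j)=v_j$, which are $P$-null. Dominated convergence gives both claims.

(b) Let $(F_n,F)$ stand for $(P_n,P)$ or $(R_n,R)$. These functions increase with
the box; for the deviance this is immediate from \eqref{dev}. By the strong law of
large numbers, almost surely $F_n\to F$ at each of the countably many boxes whose
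endpoints are rational or infinite. Fix such a realisation and let $t_n\to t$.
Moving the endpoints of $t$ slightly inwards or outwards in $[-\infty,\infty]$, and
leaving in place an infinite endpoint that cannot move further, we find two such
boxes $t^-,t^+$, as close to $t$ as we wish, with $t^-\subset t_n\subset t^+$ for
large $n$. Then
\[
F(t^-)\le\liminf F_n(t_n)\le\limsup F_n(t_n)\le F(t^+).
\]
By (a), both bounds tend to $F(t)$ as $t^\pm\to t$. The argument is unchanged along
a subsequence. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Fix a realisation for which Lemma \ref{lem}(b) holds and $\X_1\ne\X_2$.

(i) By \eqref{size} there are finitely many possibilities for the shape of $T_n$
and its splitting variables, and the thresholds lie in the compact set
$[-\infty,\infty]$. Any subsequence thus has a further subsequence along which $T_n$
converges to some tree $T'$.

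Let $t$ be a node of $T'$, and $t_n\to t$ the corresponding nodes of $T_n$. Since
children depend continuously on the parent and the threshold, Lemma \ref{lem}(b)
gives
\[
P_n(t_n)\to P(t),\qquad R_n(\R^p)\to R(\R^p),\qquad
\Delta_n(t_n,i,b_n)\to\Delta(t,i,b)\ \text{ whenever } b_n\to b .
\]
By construction, $T_n$ satisfies \eqref{G1} and \eqref{G2} with
$P_n,R_n,\Delta_n,\tau_n$ in place of $P,R,\Delta,\tau$. Fix $(i,b)$ and let
$n\to\infty$ in these inequalities. We obtain \eqref{G1} and \eqref{G2} for $T'$,
which is therefore greedy.

(ii) Every subsequence has a further subsequence converging to $T$, so $T_n\to T$.
Lemma \ref{lem}(a) then gives \eqref{conv}.

(iii) Let $e_n$ be the least value of the sum in \eqref{conv} over all numberings if
$m_n=m$, and let $e_n=1$ otherwise. By (i) and Lemma \ref{lem}(a), every subsequence
of $(e_n)$ has a further subsequence tending to $0$. Hence $e_n\to0$. \qed

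\subsection{Proof of Theorem \ref{back}}\label{pback}

Fix a realisation as in Section \ref{pmain} for which, in addition, all observations
lie in $\supp P$. From any subsequence we can extract one along which $T_n$ converges
to a greedy tree $T'$. There are finitely many possible lists of pruning and joining
moves, so we may also assume that the list is the same for all $n$.

\emph{The supports.} Let $t$ be a leaf of $T'$, let $t_n$ be the corresponding leaf
of $T_n$, and put $h_n(x)=\dist(x,t_n\cap\Xi_n)$. If $x\in\supp(P|_t)$ and $U$ is a
box with $x$ in its interior, then $P_n(t_n\cap U)\to P(t\cap U)>0$ by Lemma
\ref{lem}(b). Hence $h_n\to0$ on the nonempty set $\supp(P|_t)$. The $h_n$ are
$1$-Lipschitz, so by the Arzel\`a--Ascoli theorem we may assume, for every leaf, that
$h_n\to h$ uniformly on compact sets.

Put $K_t=\{h=0\}$. This closed set contains $\supp(P|_t)$, and its points are limits
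of observations in $t_n$, so it satisfies \eqref{K}. Moreover $h=\dist(\cdot,K_t)$.
The inequality $\le$ holds because $h$ is $1$-Lipschitz. For the converse, the points
of $t_n\cap\Xi_n$ nearest to a given $x$ form a bounded sequence, and any of its limit
points $y$ has $h(y)=0$ and $\|x-y\|=h(x)$.

\emph{The dissimilarities.} Let $A,B$ be disjoint unions of leaves of $T'$, and
$A_n,B_n$ their counterparts in $T_n$. Taking minima over leaves, we find that
$\dist(\cdot,B_n\cap\Xi_n)\to\dist(\cdot,K_B)$ uniformly on compact sets. Lemma
\ref{lem}(b), applied to the intersections of the leaves with lower orthants, shows
that the distribution function of $P_n(\cdot\mid A_n)$ converges to that of
$P(\cdot\mid A)$. These measures thus converge weakly and are tight. It follows that
the law of $\dist(\cdot,B_n\cap\Xi_n)$ under $P_n(\cdot\mid A_n)$ converges weakly to
the law of $\dist(\cdot,K_B)$ under $P(\cdot\mid A)$.

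Weak convergence on the line implies convergence of the quantile functions at every
continuity point of the limit \cite[Lemma 21.2]{vdV}, and so almost everywhere. These
functions are nonnegative and nondecreasing, so they are uniformly bounded on
$(0,\delta']$ for any continuity point $\delta'\in(\delta,1)$. The rounding of
$\delta$ is negligible, because $nP_n(A_n)\to\infty$. Bounded convergence now gives
$d_n(A_n,B_n)\to d(A,B)$, where $d$ is computed from the sets $K_t$.

\emph{The decisions.} Every move in the common list, and every decision to stop, rests
on a count of groups or on inequalities among $\epsilon$, $\eta$ and finitely many
values $d_n(A_n,B_n)$. In the limit the same inequalities hold, in weak form, for $d$.
Applied to $T'$, the list therefore produces a population outcome
$\{A_1,\dots,A_r\}$. Each $t^*_{in}$ is the union of the leaves that correspond to
those of $A_i$, so $k_n=r$, and $P(t^*_{in}\sd A_i)\to0$ by Lemma \ref{lem}(a). The last
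assertion follows by the argument used for Theorem \ref{main}(iii). \qed

\end{document}
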